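# Sampling the Laplacian k-DPP Without Reading the Whole Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a graph must be read in order to sample the k-DPP whose kernel is the pseudo-inverse of its normalized Laplacian. If the spectral gap is at least $1/\tau$, we show that $O(k\tau\log^5(k\tau/\epsilon))$ queries to the adjacency lists give a sample with total variation error $\epsilon$, whatever the number of vertices and their degrees. No entry of the kernel is ever computed. We also show that every sampler needs $\Omega(k\tau)$ queries, even on regular graphs of bounded degree. The upper bound extends to the roots of a random spanning forest with a prescribed number of trees.

*AMS (2000) subject classification.* Primary 05C85; Secondary 60G55, 60J10, 68W20.

*Keywords and phrases.* Determinantal point process, Laplacian kernel, Random walk, Ballot theorem, Sublinear algorithm, Spanning forest

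## 1 Introduction

Determinantal point processes (DPPs) go back to Macchi (1975) and are now a standard way of drawing diverse subsets. Their fixed-size version, the k-DPP, is due to Kulesza and Taskar (2011). To choose $k$ well spread vertices among the $n$ vertices of a large graph, Wehbe and Wicker (2021) use the k-DPP whose kernel is the pseudo-inverse of the normalized Laplacian. Starting from Anari et al. (2016), they state a bound of order $k^2n$, up to a logarithm, on the mixing time of a Metropolis chain, under a condition on the spectrum.

Faster samplers are known for general kernels. Hermon and Salez (2023) bound the mixing time of the same chain by $kn$ up to logarithms. Anari et al. (2022) sample in time $\widetilde O(nk^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication, and in sublinear time when good bounds on the marginals are known. Calandriello et al. (2020) look at only a fraction of the items when the kernel is bounded. All these methods assume access to exact entries of the kernel, and here a single entry depends on the whole graph.

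Other methods work on the graph directly. Local Laplacian solvers estimate individual entries or effective resistances, at a cost polynomial in the inverse gap and in the inverse precision (Andoni et al., 2019; Peng et al., 2021). The algorithm of Wilson (1996) produces the roots of a random spanning forest, which form a related DPP (Avena and Gaudillière, 2013; Tremblay et al., 2017, 2023), but it visits every vertex and the number of roots is random.

This leads to our question: how much of the graph has to be read in order to draw the $k$ vertices? If the graph has $m$ edges and spectral gap at least $1/\tau$, we show that the worst-case answer is $\min\{m,k\tau\}$, up to powers of $\log(k\tau/\epsilon)$. The upper bound holds for every connected graph and every $k<n$. To our knowledge, neither a sampler reading a sublinear part of the graph nor a lower bound had been given for this process.

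The sampler rests on two facts. First, the ratios of minors of the kernel can be written with random walks and without any subtraction. Second, the ballot theorem allows unpromising walks to be abandoned early without introducing a bias. This makes the cost linear in $\tau$.

Section 2 fixes the notation and the way the graph is accessed. Section 3 describes the sampler. Section 4 proves the upper and lower bounds and applies the sampler to spanning forests. Section 5 discusses the results.

## 2 Background

### 2.1. Determinantal Point Processes

Let $L$ be a positive semidefinite matrix indexed by $V=\{1,\dots,n\}$. For any such matrix, $L_X$ denotes the principal submatrix indexed by $X\subseteq V$, with $\det L_\emptyset=1$. The k-DPP with kernel $L$ is the law

$$\mathcal P_L^k(X)=\frac{\det L_X}{\sum_{|X'|=k}\det L_{X'}},\qquad |X|=k.$$

Its *down-up chain* deletes a uniform element of the current set, leaving a set $Y$, and then adds $y\notin Y$ with probability proportional to $\det L_{Y\cup\{y\}}$.

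### 2.2. About the Graph Laplacian

Let $G=(V,E)$ be a simple connected graph with $m$ edges, adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_x)$. The normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Its null space is spanned by $v=\sqrt\pi$, where $\pi(x)=d_x/2m$. From now on

$$L=\mathcal L^\dagger,\qquad 1\le k\le n-1,$$

and $\tau\ge1$ is a given number such that $\lambda_2\ge1/\tau$. Since $v$ has no zero entry, $\det L_X>0$ for every $X\ne V$.

The *lazy walk* has transition matrix $P=(I+D^{-1}A)/2$. Its symmetric form $Q=D^{1/2}PD^{-1/2}=I-\mathcal L/2$ has spectrum in $[0,1]$.

**2.2.1. The Pseudo-inverse Conditioned on a Set of Vertices.** Given $Y\subset V$ with $|Y|\le n-2$, we write

$$U=V\setminus Y,\qquad \pi_U=\pi(\cdot\mid U),\qquad u=\sqrt{\pi_U}\in\mathbb R^U,\qquad \Pi=I-uu^T,\qquad W=u^\perp.$$

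Extending vectors by zero identifies $W$ with $\{f\in\mathbb R^V: f\perp v,\ f|_Y=0\}$. Let $S_Y=(\Pi\mathcal L_U\Pi)^\dagger$.

**Lemma 1.** *The matrix $S_Y$ has $|U|-1$ nonzero eigenvalues, all in $[1/2,\tau]$. For $y\in U$,*

$$\frac{\det L_{Y\cup\{y\}}}{\det L_Y}=S_Y(y,y)=\max_{f\in W\setminus\{0\}}\frac{f(y)^2}{f^T\mathcal Lf}.\tag{2.1}$$

*Proof.* On $v^\perp$, and hence on $W$, the Rayleigh quotient of $\mathcal L$ lies in $[1/\tau,2]$. This gives the first claim.

The centered Gaussian vector with covariance $L$ has density proportional to $\exp(-f^T\mathcal Lf/2)$ on $v^\perp$. Conditioning on $f|_Y=0$ restricts this density to $W$, so the conditional covariance is $S_Y$. The conditional variance of $f(y)$ is also the Schur complement $\det L_{Y\cup\{y\}}/\det L_Y$. The last equality follows from the Cauchy-Schwarz inequality, with equality for the column $f=S_Y(\cdot,y)$. ∎

We denote by $\mu_Y$ the law on $U$ proportional to $S_Y(y,y)$. It is the law of the vertex added by the down-up chain.

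**2.2.2. Access to the Graph.** The graph is stored in two tables. The first lists the $2m$ ordered pairs of adjacent vertices, sorted by first vertex, in arbitrary order within each group. The second gives the degree of each vertex and the position where its group begins. The numbers $n$ and $m$ are known, and a *query* reads one entry. Arithmetic operations and uniform random integers have unit cost.

We use three operations:

- drawing a uniform vertex of $U$;
- making one lazy step and testing whether it ends in $Y$;
- drawing from $\pi_U$, by reading a uniform entry of the first table outside the groups of $Y$.

Let $|Y|\le k$, and keep $Y$ in a balanced search tree with partial counts and partial sums of degrees. Each operation then takes $O(1)$ queries and $O(\log 2k)$ time.

### 2.3. The Ballot Theorem

We use the following classical form of the ballot theorem.

**Lemma 2.** *(Takács, 1967) Let $a_1,\dots,a_j$ be nonnegative integers with sum $a\le j$. Exactly $j-a$ of the $j$ cyclic shifts of this sequence have the property that, for every $1\le i\le j$, the first $i$ terms sum to less than $i$.*

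## 3 Sampling via Random Walks

The main task is to draw from $\mu_Y$. For this purpose we define the *restarted walk*. It starts from $\pi_U$ and moves as the lazy walk, except that a step ending in $Y$ is replaced by a fresh draw from $\pi_U$. Such a replacement is a *restart*, and time $0$ also counts as a restart.

Algorithm 1 looks for a closed walk that avoids $Y$, and then tests its base point $y$ with a restarted walk. An *excursion* is the part of a lazy walk between two consecutive visits to $y$. In particular, a holding step at $y$ is an excursion of length one.

**Algorithm 1** Trial$(Y,T)$, for an integer $T\ge1$.

1. Draw $y$ uniformly in $U$ and $j$ uniformly in $\{0,\dots,T-1\}$.
2. If $j=0$, set $t=0$ and reject with probability $1/2$. If $j\ge1$, set $c=2T/j$ and do the following.
   - Run the lazy walk from $y$ until it has completed $j$ excursions. Let $R_1,R_2,\dots$ be their lengths, the excursion in progress being counted with its current length.
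   - After each step of the $i$-th excursion, reject if the walk is in $Y$, or if it has made $T$ steps in total, or if $\lfloor R_1/c\rfloor+\dots+\lfloor R_i/c\rfloor\ge i$.
   - At the end, set $t=\sum_i R_i$ and $a=\sum_i\lfloor R_i/c\rfloor$. Continue with probability $j/(2(j-a))$, and reject otherwise.
3. Run an independent restarted walk for $T-1-t$ steps. Accept $y$ if this walk has not been at $y$ at or after its last restart. Reject otherwise.

The probability in step 2 is at most one, because $a\le t/c<j/2$. The test on the integer parts allows the walk about $T/j$ further steps for each return to $y$. Without this test a trial could cost $T$ steps and succeed with probability about $1/T$.

**Algorithm 2** Draw$(Y,h)$, for an integer $h\ge1$.

1. Let $T_0$ be the least power of two with $T_0\ge2h\tau$.
2. For $T=T_0,T_0/2,\dots,1$, run Trial$(Y,T)$ up to $8h^2|U|$ times. Stop at the first acceptance and return the accepted vertex.
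3. If every trial was rejected, return any vertex of $U$.

**Algorithm 3** Sampling from $\mathcal P_L^k$ with error $\epsilon\in(0,1/2]$.

1. Set $J=\lceil k\log(2k\epsilon^{-2}\log(2\tau))\rceil$, $h=\lceil\log(4(k+J)/\epsilon)\rceil$ and $X=\emptyset$.
2. Repeat $k$ times: add Draw$(X,h)$ to $X$.
3. Repeat $J$ times: delete a uniform element of $X$, then add Draw$(X,h)$ to $X$.
4. Return $X$.

With exact draws from $\mu_X$, step 2 would be the adaptive sampling of Deshpande and Vempala (2006), and step 3 would be the down-up chain.

## 4 Number of Queries

**Definition 1.** *For two laws on a finite set, let $\|\nu-\mu\|_{TV}=\max_B|\nu(B)-\mu(B)|$ and $\mathrm{KL}(\nu\,\|\,\mu)=\sum_x\nu(x)\log(\nu(x)/\mu(x))$. An $\epsilon$-approximate sample of $\mu$ is a random variable whose law $\nu$ satisfies $\|\nu-\mu\|_{TV}\le\epsilon$.*

A k-DPP is homogeneous and strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016), hence strongly log-concave. The following result therefore applies to it.

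**Theorem 1.** *(Cryan et al., 2021, Lemma 11, with the data processing inequality) If $\nu'$ is obtained from $\nu$ by one step of the down-up chain, then*

$$\mathrm{KL}(\nu'\,\|\,\mathcal P_L^k)\le(1-1/k)\,\mathrm{KL}(\nu\,\|\,\mathcal P_L^k).$$

Our contribution is to perform such a step with about $\tau$ queries, and to show that no algorithm needs substantially fewer queries in total.

### 4.1. Convergence Theorem

Fix $Y$ with $|Y|\le n-2$. For $y\in U$ put

$$g_T(y)=\sum_{t<T}(Q_U)^t(y,y),\qquad s_T(y)=\sum_{t<T}\big(\Pi(\Pi Q_U\Pi)^t\big)(y,y),\qquad \Sigma_T=\sum_{y\in U}s_T(y).$$

The entry $(Q_U)^t(y,y)=(P_U)^t(y,y)$ is the probability that the lazy walk from $y$ is at $y$ at time $t$ without having entered $Y$.

On $W$ we have $\Pi Q_U\Pi=I-S_Y^{-1}/2$. Hence the matrix whose diagonal is $s_T$ equals $2S_Y\big(I-(I-S_Y^{-1}/2)^T\big)$ on $W$, and it vanishes on $u$. Writing $\theta=\|S_Y\|\in[1/2,\tau]$, we obtain

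$$2\big(1-e^{-T/(2\theta)}\big)S_Y(y,y)\le s_T(y)\le2S_Y(y,y).\tag{4.1}$$

Moreover,

$$\Sigma_T\ge|U|-1,\qquad\sum_{y\in U}g_T(y)\le\Sigma_T+T.\tag{4.2}$$

The first inequality comes from the term $t=0$. For the second, the eigenvalues of $Q_U$ interlace those of its compression to the hyperplane $W$, and the function $x\mapsto\sum_{t<T}x^t$ is nondecreasing and at most $T$ on $[0,1]$.

By (4.1), it suffices to sample proportionally to $s_T$. The definition of $s_T$ involves cancellations, since $\Pi$ has negative entries. The next lemma removes them. It extends the classical expression of $L(y,y)$ through the mean hitting time of $y$ from $\pi$ (Aldous and Fill, 2002, Chapter 2).

**Lemma 3.** *Let $\alpha_t(y)$ be the probability that a restarted walk of $t$ steps has not been at $y$ at or after its last restart. Then*

$$s_T(y)=\sum_{t<T}(Q_U)^t(y,y)\,\alpha_{T-1-t}(y).$$

*Proof.* Let $0<z<1$ and $B=I-zQ_U$, a positive definite matrix. The series $\sum_{t\ge0}z^t\,\Pi(\Pi Q_U\Pi)^t$ is the inverse of $\Pi B\Pi$ on $W$, extended by zero. It equals

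$$B^{-1}-\frac{B^{-1}uu^TB^{-1}}{u^TB^{-1}u},\tag{4.3}$$

because this symmetric matrix annihilates $u$ and gives $\Pi$ when multiplied on the left by $\Pi B$.

Let $\beta_t$ be the probability that the lazy walk from $\pi_U$ avoids $Y$ at times $0,\dots,t$. Let $\beta'_t$ be the probability that it avoids $Y\cup\{y\}$ at these times. Since $\beta_t=u^T(Q_U)^tu$,

$$H(z):=\sum_t\beta_tz^t=u^TB^{-1}u.$$

The series $\widehat H(z):=\sum_t\beta'_tz^t$ is given by the same expression with the coordinate $y$ deleted from $B$ and $u$. Block inversion therefore gives

$$\widehat H(z)=H(z)-\frac{(B^{-1}u)(y)^2}{B^{-1}(y,y)}.$$

Consequently, the $(y,y)$ entry of (4.3) is $B^{-1}(y,y)\,\widehat H(z)/H(z)$.

Let $\rho(z)=\sum_tz^t\,\mathbb P(\text{a restart occurs at time }t)$. Decomposing according to the time of the last restart yields

$$\rho(z)H(z)=\frac1{1-z},\qquad\rho(z)\widehat H(z)=\sum_t\alpha_t(y)z^t.$$

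It follows that

$$\sum_{T\ge1}s_T(y)z^{T-1}=\frac{B^{-1}(y,y)\,\widehat H(z)}{(1-z)H(z)}=\Big(\sum_t(Q_U)^t(y,y)z^t\Big)\Big(\sum_t\alpha_t(y)z^t\Big).$$

Comparing coefficients proves the lemma. ∎

We now analyze a trial. Sharing the effort equally among scales is a familiar idea (Luby et al., 1993; Chazelle et al., 2005). Here Lemma 2 gives the exact probability that a closed walk is abandoned, so the loss can be compensated.

**Lemma 4.** *For each $y\in U$, Trial$(Y,T)$ accepts $y$ with probability exactly $s_T(y)/(2T|U|)$. Its expected number of operations is*

$$O\Big(\frac{\Sigma_T+T}{|U|}\log2T\Big).$$

*Proof.* Fix $y$ and $j\ge1$. Let $\varphi(R)$ be the probability that an excursion has length $R$ and avoids $Y$. The first $j$ excursions avoid $Y$ and have lengths $R_1,\dots,R_j$ with probability $\prod_i\varphi(R_i)$.

This product, the total length $t$ and the number $a$ are invariant under cyclic shifts of $(R_1,\dots,R_j)$. If $t<T$, Lemma 2 shows that a fraction $(j-a)/j$ of the shifts passes the test on the integer parts. The final coin of step 2 turns this fraction into $1/2$. Step 2 is thus passed with total length $t$ with probability

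$$\frac12\sum_{R_1+\dots+R_j=t}\ \prod_{i=1}^j\varphi(R_i).$$

Averaging over $j$, with the case $j=0$ included, gives $(Q_U)^t(y,y)/(2T)$. Step 3 then accepts with probability $\alpha_{T-1-t}(y)$. Lemma 3 and the uniform choice of $y$ give the first claim.

For the cost, fix $y$ and $j\ge1$ again, and suppose that step 2 begins $i$ excursions in all. Just before its last step, the integer parts sum to at most $i-1$. Since $R<c(\lfloor R/c\rfloor+1)$ for every $R$, the number of steps is less than $c(2i-1)+1\le2ci$.

Each of these excursions begins with a visit to $y$ made before time $T$ and before entering $Y$. Hence $\mathbb E\,i\le g_T(y)$. Given $y$, the mean number of steps in step 2 is therefore at most

$$\frac1T\sum_{j=1}^{T-1}\frac{4T}{j}\,g_T(y)\le4(1+\log T)\,g_T(y).$$

Step 3 is reached with probability $g_T(y)/(2T)$ and costs $O(T)$. The remaining cost is $O(1)$, and $g_T(y)\ge1$. We conclude by averaging over $y$ and using (4.2). ∎

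**Lemma 5.** *Draw$(Y,h)$ returns a $2e^{-h}$-approximate sample of $\mu_Y$. Its expected number of operations is*

$$O\Big(h\tau\log(2h\tau)\Big(1+\min\Big\{h^2,\frac{h\tau}{|U|-1}\Big\}\Big)\Big).$$

*Proof.* Call a level $T$ *valid* if $T\ge2h\theta$. The level $T_0$ is valid. If the algorithm stops at a valid level, its output has law $s_T/\Sigma_T$ by Lemma 4. By (4.1) this law is at least $(1-e^{-h})\mu_Y$ pointwise, so it is within $e^{-h}$ of $\mu_Y$.

The smallest valid level satisfies $T<4h\theta$, and (4.1) gives $\Sigma_T\ge2(1-e^{-1})\theta\ge\theta$ there. Each trial at that level thus succeeds with probability at least $1/(8h|U|)$. All $8h^2|U|$ trials fail with probability at most $e^{-h}$. This proves the first claim.

At any level, the expected number of trials is at most $\min\{8h^2|U|,\ 2T|U|/\Sigma_T\}$. By Wald's identity and Lemma 4, the expected cost of the level is

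$$O\big(T\log(2T)\,(1+\min\{h^2,T/\Sigma_T\})\big).$$

We use $\Sigma_T\ge|U|-1$ and sum over the powers of two up to $T_0<4h\tau$. ∎

**Theorem 2.** *Let $G$ be any connected graph with $\lambda_2\ge1/\tau$, let $1\le k\le n-1$ and $0<\epsilon\le1/2$, and put $\ell=\log(k\tau/\epsilon)$. Algorithm 3 returns an $\epsilon$-approximate sample of $\mathcal P_L^k$ after an expected number of queries*

$$O(k\tau\ell^5).$$

*If $n-k\ge\tau\ell$, this number is $O(k\tau\ell^3)$. The expected running time obeys the same bounds multiplied by $\log 2k$. All implied constants are absolute.*

*Proof.* Suppose first that every call to Draw is replaced by an exact draw. By (2.1), the law $\nu$ of $X$ after step 2 is

$$\nu(X)=\det L_X\sum_{(x_1,\dots,x_k)}\ \prod_{i=0}^{k-1}\frac1{\operatorname{tr}S_{\{x_1,\dots,x_i\}}},$$

where the sum runs over the orderings of $X$. By Lemma 1, the $i$-th trace lies between $(n-1-i)/2$ and $(n-1-i)\tau$. The largest and smallest values of $\nu/\mathcal P_L^k$ therefore have ratio at most $(2\tau)^k$. The smallest is at most one, so

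$$\mathrm{KL}(\nu\,\|\,\mathcal P_L^k)\le k\log(2\tau).$$

By Theorem 1, after step 3 the divergence is at most $e^{-J/k}k\log(2\tau)\le\epsilon^2/2$. Pinsker's inequality bounds the total variation distance by $\epsilon/2$.

Lemma 5 holds for every $Y$. The actual algorithm can thus be coupled with the exact one so that they differ with probability at most $2(k+J)e^{-h}\le\epsilon/2$.

Finally, $k+J=O(k\ell)$ and $h=O(\ell)$, and $|U|-1\ge n-k$ in every call. The cost follows from Lemma 5. ∎

### 4.2. Lower Bound

We attach many blocks to a large expander. A block attached by few edges carries much more of the k-DPP than a block attached by many, but the two kinds look alike until the attaching edges are found. Hiding a few modified edges is a standard device in property testing (Goldreich and Ron, 2002). Expanders joined by bridges are also used by Andoni et al. (2019) for linear systems.

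By Friedman (2008), for fixed even $d\ge4$ and $\eta>0$, the second adjacency eigenvalue of a random simple $d$-regular graph is at most $2\sqrt{d-1}+\eta$ with probability tending to one. Since $2\sqrt{15}<8$, there is $r_0$ such that for every $r\ge r_0$ some 16-regular graph on $r$ vertices has second eigenvalue at most $8$.

Set $p=10^5$. Take integers $r\ge r_0$ and $N\ge pk$, and a positive multiple $b$ of $p$. Put

$$d=16b,\qquad n_0=rb,\qquad n=2Nn_0,\qquad\tau=2dn_0.\tag{4.4}$$

In the graph on $r$ vertices, replace each vertex by $b$ copies and each edge by a complete bipartite graph. The result is $d$-regular, has $n_0$ vertices, and has second adjacency eigenvalue at most $d/2$. Colour the copies of each vertex with $p$ colours, each used $b/p$ times. An edge *has colour* $a$ if both its ends do. Every vertex lies on $d/p$ coloured edges, and each colour has

$$M=\frac{dn_0}{2p^2}=\frac{\tau}{4p^2}$$

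edges.

The *blocks* $C_1,\dots,C_N$ are disjoint copies of this graph. The *core* $C_0$ is built in the same way from a graph on $Nr$ vertices, so it has as many coloured edges as all the blocks together. Fix a bijection $xy\mapsto x'y'$ from the coloured edges of the blocks to those of the core, with a fixed order of the ends. To *switch* $xy$ is to replace $xy$ and $x'y'$ by $xx'$ and $yy'$. In the table, each new neighbour takes the position of the old one.

Independently in each block, choose one uniform edge of each colour, and declare the block *heavy* with probability $1/10$ and *light* otherwise. All these choices are independent. In a heavy block, switch only the chosen edge of colour 1. In a light block, switch all $p$ chosen edges.

The switched edges of a block are vertex-disjoint, so the resulting random graph $G$ is simple and $d$-regular, with $n$ vertices. The block $C_i$ is joined to the core by $\kappa_i$ edges, where $\kappa_i=2$ if it is heavy and $\kappa_i=2p$ if it is light. Let $F(X)$ be the number of heavy blocks that meet $X$.

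**Lemma 6.** *Every outcome $G$ satisfies $\lambda_2\ge1/\tau$. If $G$ has at least $N/20$ heavy blocks and $X$ has law $\mathcal P_L^k$, then $\mathbb EF(X)\ge0.95\,k$.*

*Proof.* For $f\in\mathbb R^V$, let $f_i$ be the mean of $f$ on $C_i$, and put

$$\Delta=\sum_{i=0}^N\sum_{x\in C_i}(f(x)-f_i)^2,\qquad\mathcal E=\sum_{xy\in E}(f(x)-f(y))^2=d\,f^T\mathcal Lf.$$

Let $\mathcal E_\times$ be the part of $\mathcal E$ coming from edges between the blocks and the core. Before switching, the edges contribute at least $d\Delta/2$. The deleted edges form a graph of maximum degree at most $d/p$, so they contributed at most $2d\Delta/p$. Hence

$$\mathcal E\ge d\Delta/4+\mathcal E_\times.\tag{4.5}$$

For an edge $xx'$ from $C_i$ to the core,

$$(f_i-f_0)^2\le3\big[(f_i-f(x))^2+(f(x)-f(x'))^2+(f(x')-f_0)^2\big].$$

Each vertex lies on at most $d/p$ such edges. Summing over them gives

$$\sum_{i\ge1}\kappa_i(f_i-f_0)^2\le3d\Delta/p+3\mathcal E_\times\le3\mathcal E.\tag{4.6}$$

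Now let $\sum_xf(x)=0$, which means $f\perp v$. By (4.5) and (4.6),

$$\|f\|^2\le\sum_x(f(x)-f_0)^2=\Delta+n_0\sum_{i\ge1}(f_i-f_0)^2\le\Big(\frac4d+\frac{3n_0}2\Big)\mathcal E\le\tau f^T\mathcal Lf.$$

This proves the first claim.

Suppose in addition that $f^T\mathcal Lf=1$. Then $\Delta\le4$ and $(f_i-f_0)^2\le3d/\kappa_i$. The identity $2Nf_0=-\sum_{i\ge1}(f_i-f_0)$ and (4.6) give $f_0^2\le3d/(8N)$. For $y\in C_i$ we thus have

$$f(y)^2\le12+\frac{9d}{\kappa_i}+\frac{9d}{8N},$$

where the middle term is absent if $i=0$. Recall that $d\ge16p$ and $N\ge p$. By (2.1), for every $Y$ of size $k-1$, we get $S_Y(y,y)\le5d$ in heavy blocks and $S_Y(y,y)\le7d/p$ elsewhere.

Call a heavy block *free* if it does not meet $Y$. There are at least $N/20-k\ge N/40\ge2$ free blocks. The difference of the indicators of two free blocks belongs to $W$ and has $\mathcal E=4$. By (2.1), $S_Y(y,y)\ge d/4$ in every free block.

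The free blocks therefore contribute at least $Nn_0d/160$ to $\operatorname{tr}S_Y$. All other vertices together contribute at most

$$2Nn_0\cdot\frac{7d}p+kn_0\cdot5d\le\frac{19Nn_0d}p.$$

As $160\cdot19/p<1/20$, the law $\mu_Y$ gives mass at least $0.95$ to the free blocks.

Finally, let $y$ be a uniform element of $X$. Given $Y=X\setminus\{y\}$, it has law $\mu_Y$. So on average at least $0.95\,k$ points of $X$ are alone in a heavy block. ∎

**Theorem 3.** *Let $d$, $n$ and $\tau$ be as in (4.4). Consider any randomized adaptive algorithm that returns a $\frac12$-approximate sample of $\mathcal P_L^k$ on every $d$-regular graph with $n$ vertices and $\lambda_2\ge1/\tau$. On one of these graphs, its expected number of queries is at least $k\tau/(40p^2)$.*

*Proof.* Run the algorithm on the random graph $G$. Let $X$ be its output, which we may assume has size $k$, and let $q$ be its number of queries. We may also assume that $\mathbb Eq<\infty$.

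By Chebyshev's inequality, there are at least $N/20$ heavy blocks with probability at least $1-36/N\ge0.99$. Since $0\le F\le k$, Lemma 6 gives

$$\mathbb EF(X)\ge0.99\,(0.95-0.5)\,k\ge0.4\,k.\tag{4.7}$$

The answer to a query is either fixed in advance or tells whether one coloured edge of one block is switched. In the second case, charge the query to that block. Condition on the random choices of the algorithm and on all the answers, which together determine $X$. The answers impose separate conditions on the blocks, and the blocks are independent. The conditional probability that a block is heavy thus depends only on the answers charged to it.

Consider a block with fewer than $M/2$ charges. If a switched edge of colour other than 1 was found in it, it is light. Suppose that none was found. The answers about colour 1 have the same likelihood for both types. The other answers have likelihood $1$ for a heavy block. They have likelihood at least $1/2$ for a light block, in which each coloured edge is switched with probability $1/M$. The block is therefore heavy with conditional probability at most

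$$\frac{0.1}{0.1+0.9/2}<0.2.$$

At most $2q/M$ blocks have $M/2$ charges or more, and $X$ meets at most $k$ blocks. Hence $\mathbb EF(X)\le0.2\,k+2\,\mathbb Eq/M$. With (4.7) this gives $\mathbb Eq\ge kM/10=k\tau/(40p^2)$. Some outcome of $G$ attains at least this average. ∎

Taking $b=p$ makes the degree an absolute constant, while $\tau=32p^2r$ and $m=N\tau/2$. We may let $N$ be arbitrarily large. We may also take $N=pk$, in which case a constant fraction of the edges must be read. A graph that is admissible for one value of $\tau$ is admissible for every larger value, and $O(m)$ queries always suffice.

Consequently, once $\tau$ and $m/k$ exceed an absolute constant, **the worst-case number of queries over graphs with at most $m$ edges and $\lambda_2\ge1/\tau$ is $\min\{m,k\tau\}$, up to a factor $O(\ell^5)$.**

### 4.3. Roots of Spanning Forests

Let $\mathcal R^k$ be the law on sets $Z$ of size $k$ proportional to $\det\mathcal L_{V\setminus Z}$. By the matrix-forest theorem, it is the law of the roots of a random rooted spanning forest with $k$ trees, weighted by the product of the degrees of its roots. This is the forest of Avena and Gaudillière (2013) for the simple random walk, conditioned on its number of trees. On a regular graph it is the uniform rooted forest with $k$ trees.

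**Corollary 1.** *For $1\le k\le n-2$, an $\epsilon$-approximate sample of $\mathcal R^{k+1}$ can be drawn within the bounds of Theorem 2.*

*Proof.* Draw $Y$ from $\mathcal P_L^k$ with error $\epsilon/2$. Run the restarted walk for $t=\lceil2\tau\log(2\tau/\epsilon)\rceil$ steps and add its final position to $Y$.

Write the law of this walk at time $t$ as $u(x)w_t(x)$. Then $w_0=u$ and $w_{t+1}=u+\Pi Q_Uw_t$. This recursion has the fixed point

$$w=\frac{\mathcal L_U^{-1}u}{u^T\mathcal L_U^{-1}u}=u-S_Y\mathcal L_Uu.$$

The vectors $w_t-w$ lie in $W$, and $\|w_0-w\|\le2\tau$. Hence $\|w_t-w\|\le2\tau e^{-t/(2\tau)}$. By the Cauchy-Schwarz inequality, the final position is an $\epsilon/2$-approximate sample of the law $uw$.

It remains to check that exact samples $Y\sim\mathcal P_L^k$ and $y\sim uw$ give $Y\cup\{y\}\sim\mathcal R^{k+1}$. Apply Jacobi's identity for complementary minors to the inverse matrices $\mathcal L+avv^T$ and $L+vv^T/a$, and let $a\to\infty$. This gives

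$$\det L_Y=\frac{\pi(U)\,\det\mathcal L_U\;u^T\mathcal L_U^{-1}u}{\lambda_2\cdots\lambda_n}.$$

Let $\Gamma(x,y)=\sqrt{d_y/d_x}\,\mathcal L_U^{-1}(x,y)$. This is the mean number of visits to $y$ of the simple random walk from $x$ before it enters $Y$. With $Z=Y\cup\{y\}$, the probability of the pair $(Y,y)$ is proportional to

$$\det\mathcal L_U\sum_{x\in U}\pi(x)\Gamma(x,y)=\det\mathcal L_U\;\Gamma(y,y)\;\mathbb P_\pi(\text{the walk first meets }Z\text{ at }y).$$

By Cramer's rule, $\det\mathcal L_U\,\Gamma(y,y)=\det\mathcal L_{V\setminus Z}$. The last probabilities sum to one over $y\in Z$, which proves the claim. ∎

## 5 Discussion and Conclusion

Table 1 gives the bound of Theorem 2 on three families. On Erdős-Rényi graphs with a fixed edge probability, the kind tested by Wehbe and Wicker (2021), the number of queries is nearly proportional to the size of the output.

Table 1: Orders of magnitude, omitting powers of $\ell$

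| Graph | Edges | $\tau$ | Queries |
|---|---|---|---|
| Erdős-Rényi, fixed edge probability (with high probability) | $n^2$ | $1$ | $k$ |
| Hypercube | $n\log n$ | $\log n$ | $k\log n$ |
| Three-dimensional torus | $n$ | $n^{2/3}$ | $kn^{2/3}$ |

Draws from $\pi_U$ are used only by the restarted walk. If the graph can be explored only through uniform vertices and random neighbours, one may omit step 3 of Algorithm 1 and repeat the trial at level $T_0$ until it succeeds. The output is then proportional to $g_{T_0}$. Lemma 3 gives $s_{T_0}\le g_{T_0}$, so by (4.2) this changes each draw by at most $T_0/|U|$ in total variation. The sampler then makes $O(k\tau\ell^3)$ queries and has error $\epsilon+O(k\tau\ell^2/(n-k))$.

To conclude, the cost of sampling the Laplacian k-DPP is governed by $k$ and the spectral gap, and not by the size of the graph. The bound $\tau$ has to be supplied to the algorithm, and we have not tried to optimize the constants of Theorem 3. We do not know whether any of the logarithmic factors in Theorem 2 is necessary, or whether an exact sample can be drawn at a comparable expected cost.
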